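\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tg}{\theta_{\mathrm{grp}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Response Time Tails under Overlapping Replication: From Disjoint Groups to Bottleneck Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sending each job to several servers is a common remedy against long response times. Exponential tail bounds with the correct decay rate are known when the servers are split into disjoint groups, because each group then acts as a single queue. This reduction is lost once the replica sets overlap, as they do when they are drawn at random.

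We treat FIFO systems with purging in which the replica sets are arbitrary but blind to the queue states, the replicas of a job are arbitrarily dependent, and a finite Markov chain modulates the input. Under stability and an exponential moment condition, the decay rate $\theta^*$ of the response time is the smallest of finitely many exponents, one for each set of servers. If no minimizing set contains another, the tail lies between two constant multiples of $e^{-\theta^*\sigma}$ for all $\sigma\ge0$; this can fail otherwise. If moreover, given the chain, the interarrival times have densities and are independent of the jobs, the tail is asymptotic to $C^*e^{-\theta^*\sigma}$. The constants are not in closed form. We give two applications for a class of service times which includes correlated exponential replicas, at loads that disjoint groups can sustain. We compute $\theta^*$ for Poisson arrivals and random placement on sufficiently many servers, and we show that balanced periodic placements in which every replica set overlaps another have a strictly larger decay rate than disjoint groups.
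\end{abstract}

\section{Introduction}
Interactive services are judged by their slowest responses. One way to make these rare is to hand copies of a job to several servers, keep the first result, and purge the other copies~\cite{Dean13}. The copies consume capacity, so the net effect on the tail of the response time is a queueing question.

Poloczek and Ciucu~\cite{PC16} answered it for $K$ servers divided into $K/k$ disjoint groups which receive jobs in turn. Let $\psi(\theta)$ be the moment generating function of the smallest of the $k$ service times of a job. Let $\xi(\theta)$ be the Laplace transform of an interarrival time or, for Markovian arrivals, the corresponding spectral radius. Their main result bounds the steady-state response time $r$ by
\begin{equation}\label{eq:pc}
\P(r\ge\sigma)\le\psi(\tg)e^{-\tg\sigma}~,\qquad \tg:=\sup\{\theta\ge0\mid\psi(\theta)\xi(\theta)^{K/k}\le1\}~.
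\end{equation}
It is stated for renewal or two-state Markovian arrivals, and for independent or additively correlated replicas.

The argument behind Eq.~(\ref{eq:pc}) needs all the replicas of a job to start together, so that a group is a single queue. This is no longer true when each job picks $k$ servers at random, or when data placement dictates overlapping replica sets. The workloads then obey a $K$-dimensional recursion with both minima and maxima, whose stability region has no known closed form~\cite{Anton21}.

Our main result, Theorem~\ref{tm:main}, extends the exponential bound to such systems and sharpens it to an asymptotic equality. It allows arbitrary replica sets chosen without looking at the queues, arbitrary dependence amongst replicas, jobs which wait for several replicas, and finite-state Markov modulation. We attach an exponent $\theta_U$ to each set $U$ of servers and call the sets with the smallest exponent $\theta^*$ \emph{bottlenecks}. Under stability and a moment condition, $\theta^*$ is the decay rate of $r$. If no bottleneck contains another, then
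\begin{equation*}
ce^{-\theta^*\sigma}\le\P(r>\sigma)\le Ce^{-\theta^*\sigma}\qquad\text{for all }\sigma\ge0~.
\end{equation*}
Under a further density condition, which Poisson arrivals and the Markovian arrivals of~\cite{PC16} satisfy, $e^{\theta^*\sigma}\P(r>\sigma)$ converges. To our knowledge, the best earlier result for overlapping sets and general light-tailed service determines only the leading term of the logarithm of the tail, for i.i.d.\ input~\cite{Lelarge07}.

The generality has a price. Our constants are not in closed form, so Eq.~(\ref{eq:pc}) remains more convenient for disjoint groups. When bottlenecks are nested we obtain only the decay rate and the lower bound, and an example shows that the upper bound can then be false.

Section~\ref{sec:model} describes the model and earlier work. Section~\ref{sec:insights} introduces bottlenecks through examples. Section~\ref{sec:theory} states and proves the main theorem. Section~\ref{sec:app} derives explicit exponents and applies them to random and periodic placement, and Section~\ref{sec:con} concludes.

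\section{Replication Models and Related Work}\label{sec:model}
There are $K$ servers, indexed by $[K]:=\{1,\dots,K\}$, each with a FIFO queue. Job $n\in\mathbb{Z}$ arrives at time $A_n$, where $A_0=0$ and $A_{n+1}=A_n+t_n$ with $t_n\ge0$. It places a replica with service time $x_{n,j}\in[0,\infty)$ at each server $j$ of a nonempty set $S_n\subseteq[K]$. The job is complete when $l_n\in\{1,\dots,|S_n|\}$ replicas have finished, and the others are then purged. Plain replication is the case $l_n=1$; larger values describe coded storage and fork-join systems.

We write $\omega_n:=(S_n,l_n,(x_{n,j})_{j\in S_n})$. The $l_n$-th smallest of the $x_{n,j}$ is denoted by $y_n$, and $Y_{m,n}:=\sum_{i=m}^{n-1}y_i$.

\subsection{Input Model}
Let $(Z_n)$ be a stationary irreducible Markov chain on a finite set $\mathcal{Z}$, with marginal law $\pi$. Given the chain, the pairs $(\omega_n,t_n)$ are independent, and the law of the $n$-th pair depends only on $(Z_n,Z_{n+1})$. The chain may be periodic, so round-robin placement is included.

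Let $\P_z:=\P(\cdot\mid Z_0=z)$ and $q:=1/\min_z\pi_z$, so that $\P_z\le q\P$. Given $Z_m$, the input before job $m$ is independent of the input from job $m$ onwards. Their joint law is therefore at most $q$ times the product of their laws. We call this \emph{decoupling}. Likewise, the conditional law of the input after a stopping time is at most $q$ times the stationary law. The input has the same structure in reversed time.

\subsection{Workload Dynamics}
For $w\in[-\infty,\infty)^K$ put $\bar w:=\max_jw_j$. Adding a scalar to a vector means adding it to each coordinate. Let $D_n(w)$ be the $l_n$-th smallest of the numbers $w_j+x_{n,j}$, $j\in S_n$, and let
\begin{equation*}
F_n(w)_j:=\begin{cases}w_j\vee\min\{w_j+x_{n,j},D_n(w)\}&\text{if }j\in S_n~,\\ w_j&\text{otherwise.}\end{cases}
\end{equation*}
If job $n$ finds the workload vector $w_n$, its response time and the next workload vector are
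\begin{equation*}
r_n=D_n(w_n)~,\qquad w_{n+1}=(F_n(w_n)-t_n)^+~.
\end{equation*}
The maps $D_n$ and $F_n$ are monotone and commute with the addition of scalars. Hence they are nonexpansive in the supremum norm. Moreover,
\begin{equation}\label{eq:max}
F_n(w)\ge w~,\qquad\max_jF_n(w)_j=\bar w\vee D_n(w)\le\bar w+y_n~.
\end{equation}
As in~\cite{Loynes62}, the steady state is the increasing limit obtained by starting the system empty in the remote past. We write $r$ for $r_0$ in this regime.

\subsection{Related Work}
The bound in Eq.~(\ref{eq:pc}) descends from Kingman's martingale inequality~\cite{Kingman64}. For a single queue, two-sided bounds under Markov modulation appear in~\cite{Liu97}, and later refinements in~\cite{CP18,Fan26}. The network calculus treatment of purging in~\cite{Fidler16} also rests on replicas which start together. Exact asymptotics for multiserver queues without replication are given in~\cite{SS95}.

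For overlapping replica sets, Poisson arrivals and independent exponential replicas lead to a product form~\cite{Gardner15,GR20}. Beyond that model, work has focused on stability~\cite{Anton21,Gao26}, on mean latency and cost~\cite{Joshi17}, and on heavy tails~\cite{RBB21}.

The closest general result is due to Lelarge~\cite{Lelarge07}. Our system is monotone-separable in the sense of Baccelli and Foss~\cite{BF95}. For such networks with i.i.d.\ light-tailed input, Lelarge finds the logarithmic decay rate of the time needed to empty the system. This leaves a factor $e^{o(\sigma)}$ undetermined. In~\cite{Lelarge08} he expresses the rate as a minimum over components for a class of $(\max,+)$-linear networks; purging destroys that linearity. A competition between local and collective overload, similar to the one between our server sets, was found by Pechersky and Vvedenskaya~\cite{PV08} for least-workload routing on a ring.

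\section{Elementary Analytical Insights}\label{sec:insights}
A long delay requires some set of servers to be congested together, although the remaining servers relieve it as much as they can. We first quantify how unlikely this is for a given set.

\subsection{Saturated Subsystems}
For a nonempty $U\subseteq[K]$, let $w^U$ be the vector $w$ with the coordinates outside $U$ replaced by $-\infty$. Such coordinates stay at $-\infty$ under $F_n$: replicas sent there finish at once. For $m\le n$ define
\begin{gather*}
g^U_{m,n}:=F_{n-1}\circ\dots\circ F_m(0^U)~,\\
L^U_{m,n}:=\min_{j\in U}(g^U_{m,n})_j-(A_n-A_m)~,\qquad H^U_{m,n}:=\max_{j\in U}(g^U_{m,n})_j-(A_n-A_m)~.
\end{gather*}
Thus $g^U_{m,n}$ lists the times at which the servers of $U$ become free if jobs $m,\dots,n-1$ are all present at time $0$. Comparing $g^U_{m,i}$ with its smallest and largest coordinates in $U$ gives, for $m\le i\le n$,
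\begin{equation}\label{eq:add}
L^U_{m,i}+L^U_{i,n}\le L^U_{m,n}\le H^U_{m,i}+L^U_{i,n}~,\qquad H^U_{m,n}\le H^U_{m,i}+H^U_{i,n}~.
\end{equation}
Also $L^U_{m,n}\le H^U_{m,n}\le H^{[K]}_{m,n}\le Y_{m,n}$.

\begin{definition}
For $\theta\ge0$ let $\Lambda_U(\theta):=\limsup_n\frac1n\ln\E[e^{\theta L^U_{0,n}}]$, and set
\begin{equation*}
\theta_U:=\sup\{\theta\ge0\mid\Lambda_U(\theta)\le0\}~,\qquad\theta^*:=\min_U\theta_U~.
\end{equation*}
A \emph{bottleneck} is a set $U$ with $\theta_U=\theta^*$.
\end{definition}

The definition uses the \emph{least} loaded server of $U$. The exponent in~\cite{Lelarge07} is instead built from $H^{[K]}$, which does not reveal where the congestion occurs.

\subsection{Disjoint Groups}
In the model of~\cite{PC16}, the servers of a group $S$ stay level, and $L^S_{0,n}+A_n$ is the sum of the $y_i$ over the jobs sent to $S$. Hence $\Lambda_S=\frac kK\ln\psi+\ln\xi$. Every set $U$ which meets $S$ has $L^U_{0,n}\le L^S_{0,n}$, so $\theta^*=\tg$.

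\subsection{Nested Sets}\label{sec:nested}
Take two servers, $l_n=1$, and independent exponential replicas of rate $1$. Jobs with $S_n=\{1\}$ and $S_n=\{1,2\}$ arrive in independent Poisson streams of rates $1/2$ and $1$. The set $\{1\}$ behaves as an M/M/1 queue, so $\theta_{\{1\}}=1/2$. By memorylessness each job consumes an exponential amount of work of rate $1$ in total, so the pair of servers has spare capacity $1/2$ as well.

By~\cite[Theorem~4.5]{GR20}, the response time of the first stream is the sum of an M/M/1 response time (arrival rate $1/2$, service rate $1$) and an independent M/M/1 waiting time (arrival rate $1$, service rate $3/2$). Its tail has order $\sigma e^{-\sigma/2}$. A bound with the correct rate and a constant prefactor is thus impossible here.

\subsection{Screening}
A server cannot delay others beyond the time at which it becomes free itself. The next lemma makes this precise; it is the special feature of purging on which our proofs rely.

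\begin{lemma}\label{lm:screen}
Let $u:=\max_{i\notin U}F_n(w)_i$, with $\max\emptyset=-\infty$. If $D_n(w)>u$, then $D_n(w^U)=D_n(w)$. In all cases, $F_n(w)_j\le F_n(w^U)_j\vee u$ for $j\in U$.
\end{lemma}
\begin{proof}
If $D_n(w)>u$, then each $i\in S_n\setminus U$ has $w_i+x_{n,i}<D_n(w)$. Lowering entries which are strictly below the $l_n$-th smallest does not change it. So $D_n(w^U)=D_n(w)$, and $F_n(w^U)$ agrees with $F_n(w)$ on $U$. If $D_n(w)\le u$, then $F_n(w)_j\le w_j\vee u\le F_n(w^U)_j\vee u$ for $j\in U$.
\end{proof}

\section{Theory}\label{sec:theory}
We use the following conditions.
\begin{itemize}
\item[(A1)] For every $U$ there is a $\theta>0$ with $\Lambda_U(\theta)<0$.
\item[(A2)] $\theta^*<\infty$, and $\E[e^{\beta y_0}]<\infty$ for some $\beta>\theta^*$.
\item[(A3)] No bottleneck is a proper subset of another.
\item[(A4)] Given the chain, each $t_n$ has a density and is independent of $\omega_n$.
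\end{itemize}

\begin{theorem}\label{tm:main}
Assume (A1) and (A2).
\begin{itemize}
\item[(i)] $\E[e^{\theta r}]<\infty$ for all $\theta<\theta^*$, and there is a $c>0$ such that $\P(r>\sigma)\ge ce^{-\theta^*\sigma}$ for all $\sigma\ge0$.
\item[(ii)] Under (A3), there is a $C<\infty$ such that $\P(r>\sigma)\le Ce^{-\theta^*\sigma}$ for all $\sigma\ge0$.
\item[(iii)] Under (A3) and (A4), $e^{\theta^*\sigma}\P(r>\sigma)$ converges to some $C^*\in(0,\infty)$ as $\sigma\to\infty$.
\end{itemize}
\end{theorem}

Condition (A1) is stability, up to the critical case. To see this, suppose that $\E[t_0]<\infty$ and that $y_0$ has an exponential moment. By the subadditive ergodic theorem, $H^{[K]}_{0,n}/n$ converges a.s.\ and in $L^1$ to a constant $\gamma$, as in the saturation rule of~\cite{BF95}. If $\gamma>0$, the largest workload diverges. If $\gamma<0$, there is an $N$ with $\E_z[H^{[K]}_{0,N}]<0$ for all $z$. Then $\max_z\E_z[e^{\theta H^{[K]}_{0,N}}]<1$ for small $\theta>0$, and Eq.~(\ref{eq:add}) yields (A1).

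Condition (A2) concerns only $y_0$, not the individual replicas. The example of Section~\ref{sec:nested} satisfies (A1), (A2) and (A4), so (A3) cannot be omitted from (ii) or (iii).

The rest of this section proves the theorem, with (A1) and (A2) in force. The letter $C$ denotes finite constants which may change from line to line. Since $\Lambda_U$ is convex and vanishes at $0$, (A1) implies that $\Lambda_U<0$ on $(0,\theta_U)$. It also forces $\P(t_0>0)>0$, so $A_n\to\pm\infty$ as $n\to\pm\infty$.

\subsection{Isolated Sets, Exponential Moments}
A \emph{run} is one of the following sequences of vectors $f_n$ and floors $a_n$:
\begin{itemize}
\item the \emph{transient} run: $f_n=A_n+w_n$ and $a_n=A_n$ for $n\ge0$, with $w_0=0$;
\item the \emph{stationary} run: the same for $n\in\mathbb{Z}$ in steady state, once this is known to be finite;
\item the \emph{saturated} run of a set $V$: $f_n=g^V_{0,n}$ and $a_n=0$ for $n\ge0$.
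\end{itemize}
In each run $f_n$ and $a_n$ are nondecreasing, and $F_n(f_n)\le f_{n+1}\le F_n(f_n)\vee a_{n+1}$. For each $n$ there is an $m\le n$ with $\bar f_m\le a_n$; in the stationary run this holds a.s.\ because $\bar f_m\to-\infty$ as $m\to-\infty$. We put $M_n:=\bar f_n-A_n$. This is the largest workload in the first two runs, and $H^V_{0,n}$ in the third.

At index $n$, the \emph{depth} of server $j$ is $\bar f_n-f_{n,j}$, and the depth of the floor is $\bar f_n-a_n$. Let $b\ge2$ be a parameter and $s\ge1$. We call $U$ \emph{$s$-isolated} at $n$ if its servers have depth at most $s$, while the other servers and the floor have depth at least $bs$.

\begin{lemma}\label{lm:cut}
The following hold in every run.
\begin{itemize}
\item[(a)] If $s_0\ge1$ and $\bar f_n-a_n\ge b^Ks_0$, then some set is $s$-isolated at $n$ for some $s\in\{s_0,bs_0,\dots,b^{K-1}s_0\}$.
\item[(b)] If $U$ is $s$-isolated at $n$, there is an $m<n$ with $Y_{m,n}\ge bs$ and $M_n\le M_m+s+y_m+L^U_{m+1,n}$.
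\end{itemize}
\end{lemma}
\begin{proof}
(a) At most $K-1$ servers have positive depth. So one of the $K$ disjoint intervals $(s,bs)$ contains no server's depth. Take the servers of depth at most $s$.

(b) Put $u:=\bar f_n-bs\ge a_n$, and let $m<n$ be the last index with $\bar f_m\le u$. For $m\le i<n$ we have $\bar f_{i+1}>u\ge a_{i+1}$, so Eq.~(\ref{eq:max}) gives $\bar f_{i+1}\le\bar f_i+y_i$. Hence $Y_{m,n}\ge\bar f_n-\bar f_m\ge bs$.

Up to index $n$, the floor and the servers outside $U$ stay at or below $u<\bar f_{m+1}$. Since $g^U\ge0$ on $U$, Lemma~\ref{lm:screen} and induction on $i$ give
\begin{equation*}
f_i^U\le\bar f_{m+1}+g^U_{m+1,i}\qquad(m+1\le i\le n)~.
\end{equation*}
Taking the minimum over $U$ at $i=n$, we get
\begin{equation*}
\bar f_n-s\le\bar f_m+y_m+L^U_{m+1,n}+A_n-A_{m+1}~.
\end{equation*}
The claim follows from $A_{m+1}\ge A_m$.
\end{proof}

Given $U$ and $s$, let $\Delta_{m,n}:=s+y_m+L^U_{m+1,n}$ if $Y_{m,n}\ge bs$, and $\Delta_{m,n}:=-\infty$ otherwise. This variable depends only on the input from job $m$ onwards. Set
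\begin{equation*}
\kappa_{U,s}(\theta):=q\sum_{n\ge1}\E[e^{\theta\Delta_{0,n}}]\qquad(\theta>0)~.
\end{equation*}
Summing over $m$ in Lemma~\ref{lm:cut}(b) and decoupling, we obtain
\begin{equation}\label{eq:iso}
\E[e^{\theta M_n};\,U\text{ is $s$-isolated at }n]\le\kappa_{U,s}(\theta)\sup_{m<n}\E[e^{\theta M_m}]~.
\end{equation}

\begin{lemma}\label{lm:kappa}
Let $0<\theta\le\theta^*$ and $\theta<\theta_U$. For all sufficiently large $b$,
\begin{equation}\label{eq:kappa}
\kappa_{U,s}(\theta)\le\frac{e^{-s}}{K2^K}\qquad\text{for all }s\ge1~.
\end{equation}
\end{lemma}
\begin{proof}
Choose $p>1$ with $p\theta<\theta_U$, and let $p'$ be its conjugate exponent. By H\"older's inequality,
\begin{equation*}
\E[e^{\theta L^U_{0,n}+\varepsilon Y_{0,n}}]\le\E[e^{p\theta L^U_{0,n}}]^{1/p}\Big(\max_z\E_z[e^{p'\varepsilon y_0}]\Big)^{n/p'}~.
\end{equation*}
As $\Lambda_U(p\theta)<0$, this is summable in $n$ for some $\varepsilon\in(0,\beta-\theta)$. Bounding the indicator of $\{Y_{0,n}\ge bs\}$ by $e^{\varepsilon(Y_{0,n}-bs)}$ and decoupling gives
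\begin{equation*}
\kappa_{U,s}(\theta)\le q^2e^{(\theta-\varepsilon b)s}\,\E[e^{\beta y_0}]\sum_{n\ge0}\E[e^{\theta L^U_{0,n}+\varepsilon Y_{0,n}}]~,
\end{equation*}
which implies the claim.
\end{proof}

\begin{proof}[Proof of the moment bound in Theorem~\ref{tm:main}(i)]
Let $0<\theta<\theta^*$, and take $b$ such that Eq.~(\ref{eq:kappa}) holds for every $U$. In the transient run $M_n\le Y_{0,n}$, so $J_N:=\max_{n\le N}\E[e^{\theta M_n}]$ is finite. By Lemma~\ref{lm:cut}(a), either $M_n<b^K$, or $U$ is $s$-isolated for one of at most $K2^K$ pairs $(U,s)$. Eq.~(\ref{eq:iso}) gives $J_N\le e^{\theta b^K}+e^{-1}J_N$, so $J_N$ is bounded. By monotone convergence the steady state is finite, with $\E[e^{\theta M_0}]<\infty$. Finally, use $r\le M_0+y_0$ and decouple.
\end{proof}

From now on $b$ is fixed so that Eq.~(\ref{eq:kappa}) holds \emph{for every $U$ which is not a bottleneck and every $\theta\in[\theta^*/2,\theta^*]$}. Since $\kappa_{U,s}$ is convex, it suffices to apply Lemma~\ref{lm:kappa} at the two endpoints.

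\subsection{Minimal Bottlenecks}
In this subsection and the next, $V$ is a bottleneck which contains no other bottleneck, and we write $L,H$ for $L^V,H^V$. For a random walk, $e^{\theta^*L_{0,n}}$ would be Kingman's martingale. The next lemma replaces optional stopping by two inequalities.

\begin{lemma}\label{lm:stop}
\begin{itemize}
\item[(a)] There is a $C$ such that $\E[e^{\theta^*L_{0,\tau}}]\le C$ for every bounded stopping time $\tau$ of the input from job $0$ onwards. In particular, $\P(\sup_nL_{0,n}>v)\le Ce^{-\theta^*v}$ for all $v\in\R$.
\item[(b)] $\E[e^{\theta^*H_{-\tau,0}}]\ge1/q$ for every bounded stopping time $\tau\ge1$ of the input before job $0$, read backwards.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\tau\le N$.

(a) For $0<\theta<\theta^*$ put $\varrho:=\E_z[e^{\theta L_{0,\tau}};Z_\tau=z]$. Applying the stopping rule $i$ times in succession and using Eq.~(\ref{eq:add}) gives $\varrho^i\le\sum_{n\le iN}\E_z[e^{\theta L_{0,n}}]$. Since $\Lambda_V(\theta)\le0$, we have $\varrho\le1$. By Fatou's lemma the same holds at $\theta=\theta^*$.

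For each $z'$ choose $n(z')$ with $\P_{z'}(Z_{n(z')}=z)>0$. Applied to the stopping time $\tau+n(Z_\tau)$, this inequality yields
\begin{equation*}
\E_z[e^{\theta^*L_{0,\tau}}]\cdot\min_{z'}\E_{z'}[e^{\theta^*L_{0,n(z')}};Z_{n(z')}=z]\le1~.
\end{equation*}
The minimum is positive and does not depend on $\tau$. The tail bound follows by using truncated first passage times.

(b) Suppose not. Then $\max_z\E_z[e^{\theta^*H_{-\tau,0}}]<1$. By dominated convergence, $\varrho:=\max_z\E_z[e^{\theta H_{-\tau,0}}]<1$ for some $\theta\in(\theta^*,\beta)$. Cut the past into blocks by applying $\tau$ repeatedly. The jobs $-1,\dots,-n$ consist of some number $i$ of complete blocks and fewer than $N$ further jobs. By Eq.~(\ref{eq:add}),
\begin{equation*}
\E[e^{\theta H_{-n,0}}]\le\sum_{i\ge0}\varrho^i\,q\,\E[e^{\theta Y_{0,N}}]\qquad\text{for all }n~.
\end{equation*}
Thus $\Lambda_V(\theta)\le0$, which contradicts $\theta>\theta_V$.
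\end{proof}

\begin{lemma}\label{lm:green}
We have $\sup_n\E[e^{\theta^*H_{0,n}}]<\infty$. Moreover, for all $\sigma\in\R$ and $s_0\ge1$,
\begin{align}
R(\sigma):=\sum_{n\ge0}\P(H_{0,n}>\sigma)&\le Ce^{-\theta^*\sigma}~,\label{eq:green}\\
\sum_{n\ge0}\P(H_{0,n}>\sigma,\;H_{0,n}-L_{0,n}>b^Ks_0)&\le Ce^{-s_0-\theta^*\sigma}~.\label{eq:tight}
\end{align}
Consequently $H_{0,n}\to-\infty$ a.s., and $\E[e^{\theta^*H_{0,n}/2}]\to0$.
\end{lemma}
\begin{proof}
Consider the saturated run of $V$. If $H_{0,n}-L_{0,n}>b^Ks_0$, then Lemma~\ref{lm:cut}(a) provides an isolated set. It is contained in $V$ and omits the deepest server of $V$, so it is not a bottleneck and Eq.~(\ref{eq:kappa}) applies to it. With $s_0=1$, Eq.~(\ref{eq:iso}) gives
\begin{equation*}
\E[e^{\theta^*H_{0,n}}]\le e^{\theta^*b^K}\E[e^{\theta^*L_{0,n}}]+e^{-1}\max_{m<n}\E[e^{\theta^*H_{0,m}}]~.
\end{equation*}
The first claim follows from Lemma~\ref{lm:stop}(a).

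Let $R_N$ be the part of the sum $R$ with $n\le N$. Put $\|R_N\|:=\sup_\sigma e^{\theta^*\sigma}R_N(\sigma)$, which is finite by Markov's inequality. Lemma~\ref{lm:cut}(b) and decoupling give
\begin{equation}\label{eq:wide}
\sum_{n\le N}\P(H_{0,n}>\sigma,\;H_{0,n}-L_{0,n}>b^Ks_0)\le\sum_{(U,s)}q\sum_{i\ge1}\E[R_N(\sigma-\Delta_{0,i})]\le e^{-s_0}\|R_N\|e^{-\theta^*\sigma}~.
\end{equation}

Next we count the indices $n$ with $H_{0,n}-L_{0,n}\le b^K$ and $L_{0,n}\in(v,v+1]$. Let $\tau$ be the first one. Lemma~\ref{lm:stop}(a) gives $\P(\tau<\infty)\le Ce^{-\theta^*v}$. By Eq.~(\ref{eq:add}), every such $n\ge\tau$ satisfies
\begin{equation*}
L_{\tau,n}\ge L_{0,n}-H_{0,\tau}>-1-b^K~.
\end{equation*}
Given $\tau<\infty$, their expected number is thus at most $q\sum_n\P(L_{0,n}>-1-b^K)$. This is finite because $\Lambda_V(\theta^*/2)<0$.

Summing over $v=\sigma-b^K+i$ for integers $i\ge0$, and adding Eq.~(\ref{eq:wide}) with $s_0=1$, we find $\|R_N\|\le C+e^{-1}\|R_N\|$. This proves Eq.~(\ref{eq:green}), and Eq.~(\ref{eq:tight}) follows from Eq.~(\ref{eq:wide}). The last two claims follow from the Borel--Cantelli lemma and uniform integrability.
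\end{proof}

\subsection{The Lower Bound}
\begin{proof}[Proof of the lower bound in Theorem~\ref{tm:main}(i)]
We first treat $M'_n:=\sup_{m\le n}H_{m,n}$. Fix $\sigma\ge0$, and let $\tau\ge1$ be the first $n$ with $H_{-n,0}>\sigma$. Apply Lemma~\ref{lm:stop}(b) to $\tau\wedge N$. The contribution of $\{\tau>N\}$ vanishes as $N\to\infty$, because $H_{-N,0}$ is at most $\sigma$ there and tends to $-\infty$ in probability. Hence
\begin{equation*}
\E[e^{\theta^*H_{-\tau,0}};\tau<\infty]\ge1/q~.
\end{equation*}
Since $H_{-n-1,0}\le H_{-n,0}+y_{-n-1}$, the part of this expectation with $H_{-\tau,0}>\sigma+d$ is at most
\begin{align*}
&e^{-(\beta-\theta^*)(\sigma+d)}\,q\,\E[e^{\beta y_0}]\sum_{n\ge0}\E[e^{\beta H_{-n,0}};H_{-n,0}\le\sigma]\\
&\qquad\le Ce^{-(\beta-\theta^*)(\sigma+d)}\int_{-\infty}^\sigma e^{\beta v}R(v)\,dv\le Ce^{-(\beta-\theta^*)d}~.
\end{align*}
For a large $d$, independent of $\sigma$, this is below $1/(2q)$. Therefore $\P(M'_0>\sigma)\ge c_1e^{-\theta^*\sigma}$ with $c_1:=e^{-\theta^*d}/(2q)$. We also have $\P(M'_0>\sigma)\le R(\sigma)$. By Eq.~(\ref{eq:green}) there is thus a $d'$ such that
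\begin{equation*}
\P(\sigma<M'_0\le\sigma+d')\ge\tfrac12c_1e^{-\theta^*\sigma}\qquad\text{for all }\sigma\ge0~.
\end{equation*}

In steady state, monotonicity gives $g^V_{m,n}-(A_n-A_m)\le w_n$. By Eq.~(\ref{eq:max}) it follows that $M'_{n+1}\le((M'_n\vee r_n)-t_n)^+$. So if $M'_N>\sigma$ and $r_0,\dots,r_{N-1}\le\sigma$, then $M'_0>\sigma+A_N$. By stationarity,
\begin{equation*}
N\,\P(r>\sigma)\ge\P(\sigma<M'_0\le\sigma+A_N)~.
\end{equation*}
Choose $N$ with $\min_z\P_z(A_N\ge d')\ge1/2$. As $M'_0$ and $A_N$ are independent given $Z_0$, the right side is at least $\frac14c_1e^{-\theta^*\sigma}$.
\end{proof}

\subsection{The Upper Bound}
We now assume (A3), so that Lemmas~\ref{lm:stop} and~\ref{lm:green} apply to every bottleneck, and we work in the stationary run. Call $U$ \emph{detached} at $n$ if each of its workloads is positive and strictly exceeds every workload outside $U$. Isolated sets are detached. Two sets detached at the same index are nested, so at most one bottleneck is detached at a time.

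The next lemma shows that, at high levels, the detached bottleneck rarely changes from one job to the next.

\begin{lemma}\label{lm:persist}
There is a $\theta'>\theta^*$ such that, for each $\sigma\ge b^{2K}$, the following holds outside an event of probability at most $Ce^{-\theta'\sigma}$. If $M_1\ge\sigma$, then some bottleneck is both detached at $0$ and $s$-isolated at $1$ for an $s\ge\sigma b^{-2K}$.
\end{lemma}
\begin{proof}
Put $s_0:=\sigma b^{-2K}$. The exceptional event is that $M_1\ge\sigma$ and at least one of the following occurs:
\begin{itemize}
\item $y_0>s_0$;
\item a set which is not a bottleneck is $b^is_0$-isolated at $0$ or at $1$, for some integer $0\le i<2K$.
\end{itemize}
Let $\theta\in[\theta^*/2,\theta^*)$. We have $M_1\le M_0+y_0$. By Chernoff's bound, decoupling, and Eqs.~(\ref{eq:iso}) and~(\ref{eq:kappa}), the exceptional event has probability at most
\begin{equation*}
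C\,\E[e^{\theta M_0}]\,e^{-\theta\sigma}\big(e^{-(\beta-\theta^*)s_0}+e^{-s_0}\big)~.
\end{equation*}
Choose $\theta$ so close to $\theta^*$ that $\theta':=\theta+b^{-2K}\min\{1,\beta-\theta^*\}$ exceeds $\theta^*$.

Now suppose that $M_1\ge\sigma$ and that the exceptional event does not occur. Then $M_0\ge\sigma-s_0\ge b^Ks_0$. By Lemma~\ref{lm:cut}(a), a set $U$ is $s$-isolated at $0$ with $s\le b^{K-1}s_0$. As $M_1>0$, we have $\bar f_1\le\bar f_0+y_0$. So at index $1$ the servers of $U$ have depth at most $b^{K-1}s_0+s_0\le b^Ks_0$.

Lemma~\ref{lm:cut}(a), applied at index $1$ with $b^Ks_0$ in place of $s_0$, gives an $s'$-isolated set $U'$ with $s'\ge b^Ks_0$. It contains $U$. Both sets are bottlenecks, so $U'=U$ by (A3).
\end{proof}

We next write the steady state as a perturbation of a saturated run, in the spirit of Goldie's implicit renewal theory~\cite{Goldie91}.

\begin{proof}[Proof of Theorem~\ref{tm:main}(ii)]
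Fix a bottleneck $U$, and identify $\R^U$ with the vectors which are finite on $U$ and equal $-\infty$ elsewhere. Let $\cP$ be the Markov kernel on $\R^U\times\mathcal{Z}$ which sends $(w,z)$ to $(F_0(w)-t_0,Z_1)$ under $\P_z$. We call $u=\bar w$ the \emph{level} of the state $(w,z)$. Define the measures
\begin{equation*}
\cG^{w,z}_\sigma:=e^{\theta^*\sigma}\sum_{n\ge0}\cP^n\big((w-\sigma,z),\cdot\big)~.
\end{equation*}
In $n$ steps the level rises by at most $H^U_{0,n}$, so Eq.~(\ref{eq:green}) gives
\begin{equation}\label{eq:G}
\cG^{w,z}_\sigma(u>v)\le Ce^{\theta^*(\bar w-v)}\qquad\text{for all }\sigma,v\in\R~.
\end{equation}
Call a function $\phi$ \emph{admissible} if $|\phi|$ is at most a constant times $\min\{1,e^{\beta u}\}$. For such a function, Eq.~(\ref{eq:G}) implies $\cG^{w,z}_\sigma(|\phi|)\le Ce^{\theta^*\bar w}$.

Let $B_n$ be the event that $U$ is detached at $n$. Put $\eta:=\P((w_0^U,Z_0)\in\cdot\,,B_0)$ and $\zeta:=\eta-\eta\cP$. By monotonicity $F_0(w_0^U)-t_0\le w_1^U$, and on $B_1$ equality holds by Lemma~\ref{lm:screen}. Stationarity therefore gives
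\begin{equation*}
\zeta=\E\big[(1_{B_1}-1_{B_0})\,1\{(F_0(w_0^U)-t_0,Z_1)\in\cdot\,\}\big]~.
\end{equation*}
If one bottleneck is detached at both $0$ and $1$, then $1_{B_1}=1_{B_0}$. Hence Lemma~\ref{lm:persist} yields
\begin{equation*}
\int e^{\theta^*\bar w}\,d|\zeta|\le\E[e^{\theta^*M_1};1_{B_1}\ne1_{B_0}]<\infty~.
\end{equation*}
We have $\eta=\sum_{n<N}\zeta\cP^n+\eta\cP^N$, and under $\cP$ the level tends to $-\infty$ by Lemma~\ref{lm:green}. Letting $N\to\infty$ gives, for admissible $\phi$,
\begin{equation}\label{eq:implicit}
e^{\theta^*\sigma}\,\E[\phi(w_0^U-\sigma,Z_0);B_0]=\int\cG^{w,z}_\sigma(\phi)\,\zeta(dw,dz)~.
\end{equation}

The choice $\phi=1\{u>0\}$ shows that $\P(M_0>\sigma,B_0)\le Ce^{-\theta^*\sigma}$. Sum over the bottlenecks, and use Lemma~\ref{lm:persist} and stationarity for the event that none is detached. After enlarging $C$ we get $\P(M_0>\sigma)\le Ce^{-\theta^*\sigma}$ for all $\sigma\in\R$. Finally, decoupling gives
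\begin{equation*}
\P(r>\sigma)\le\P(M_0+y_0>\sigma)\le qC\,\E[e^{\theta^*y_0}]\,e^{-\theta^*\sigma}~.\qedhere
\end{equation*}
\end{proof}

\subsection{Exact Asymptotics}
In view of Eq.~(\ref{eq:implicit}), we need a renewal theorem for $\cP$. Markov renewal theorems such as Kesten's~\cite{Kesten74} require an irreducibility condition, which we have not assumed for the differences between workloads. We instead follow Feller's method of studying limit points of shifted renewal measures~\cite[Ch.~XI]{Feller71}, and we use nonexpansiveness to show that there is only one.

\begin{lemma}\label{lm:renewal}
Assume (A3) and (A4), and let $\phi_0(w,z):=\P_z(D_0(w)>0)$. Then $\phi_0$ is admissible, and for each $(w,z)\in\R^U\times\mathcal{Z}$ the quantity $\cG^{w,z}_\sigma(\phi_0)$ converges as $\sigma\to\infty$.
\end{lemma}
\begin{proof}
Admissibility follows from Eq.~(\ref{eq:max}) and (A2). Fix $(w,z)$, and write $\cG_\sigma:=\cG^{w,z}_\sigma$ and $H:=H^U$. Describe a state $(w',z')$ by its level $u=\bar w'$ and its \emph{shape} $\alpha=(w'-u,z')$. Let $(X_n,\Sigma_n)$ be the shape and level after $n$ steps of $\cP$ from $(\alpha,0)$, with expectation $\E_\alpha$. Note that $\Sigma_n\le H_{0,n}$. For bounded functions $h$ of the shape, define
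\begin{equation*}
Qh(\alpha):=\E_\alpha[e^{\theta^*\Sigma_1}h(X_1)]~,\qquad Q'h(\alpha):=\E_\alpha[\Sigma_1e^{\theta^*\Sigma_1}h(X_1)]~.
\end{equation*}
By (A2), $\E_\alpha[(1+\Sigma_1^2)e^{\theta^*\Sigma_1}]$ is bounded in $\alpha$.

\emph{Step 1: limit points.} The trajectory from $w$ stays within a fixed distance of the trajectory from $0^U$. By Eqs.~(\ref{eq:G}) and~(\ref{eq:tight}), the measures $\min\{1,e^{\beta u}\}\cG_\sigma$ are therefore bounded and tight. So every sequence $\sigma_i\to\infty$ has a subsequence and a limit measure $\cG$ such that $\cG_\sigma(\phi)\to\cG(\phi)$ along it, for every admissible and $\cG$-a.e.\ continuous $\phi$. The limit satisfies $\cG(u>v)\le Ce^{-\theta^*v}$.

If $\phi$ is continuous with compact support, then $\cP\phi$ is continuous and admissible. Also $\cG_\sigma(\phi-\cP\phi)=e^{\theta^*\sigma}\phi(w-\sigma,z)$, which vanishes for large $\sigma$. Thus $\cG\cP=\cG$.

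\emph{Step 2: limit points are exponential in the level.} Take $\phi$ as above, fix $v\in\R$, and put $\phi_v(\alpha,u):=\phi(\alpha,u-v)$. Let $p_n$ be the density of $A_n$ given the chain and all the $\omega_i$, and let
\begin{equation*}
\Phi_n(a):=\int\phi\big(F_{n-1}\circ\dots\circ F_0(w')-a,Z_n\big)\,\cG(dw'\times\{Z_0\})~.
\end{equation*}
The tail bound on $\cG$ gives $|\Phi_n(a)|\le Ce^{\theta^*(\bar g^U_{0,n}-a)}$. Invariance under $\cP^n$ gives $\cG(\phi_v)=\sum_{z'}\E_{z'}\int\Phi_n(a)p_n(a-v)\,da$. With $\tilde p_n(a):=e^{-\theta^*a}p_n(a)$ we obtain
\begin{equation}\label{eq:shift}
|\cG(\phi)-e^{\theta^*v}\cG(\phi_v)|\le C\,\E\Big[e^{\theta^*\bar g^U_{0,n}}\int|\tilde p_n(a)-\tilde p_n(a-v)|\,da\Big]~.
\end{equation}
By (A4), the normalization of $\tilde p_n$ is a convolution of $n$ probability densities from a fixed list of at most $|\mathcal{Z}|^2$. One of them occurs at least $n/|\mathcal{Z}|^2$ times. The $L^1$ distance between the $i$-th convolution power of a probability density and its shift by $v$ tends to zero as $i\to\infty$~\cite[Ch.~3]{Thorisson00}, and further convolutions do not increase it.

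The integral in Eq.~(\ref{eq:shift}) is thus at most $\varepsilon_n\int\tilde p_n$, for deterministic $\varepsilon_n\to0$. The right side is at most $C\varepsilon_n\E[e^{\theta^*H_{0,n}}]$, which tends to zero by Lemma~\ref{lm:green}. Hence $e^{\theta^*u}\cG$ is invariant under shifts of the level, that is,
\begin{equation*}
\cG(d\alpha,du)=\nu(d\alpha)\,e^{-\theta^*u}du
\end{equation*}
for a finite measure $\nu$. The relation $\cG\cP=\cG$ becomes $\nu Q=\nu$.

\emph{Step 3: harmonic functions.} Let $\varphi$ be a bounded Lipschitz function of the shape. By nonexpansiveness and Lemma~\ref{lm:green}, the functions $Q^n\varphi$ are uniformly bounded and uniformly Lipschitz. Their Ces\`aro means therefore converge pointwise along a subsequence. We call any such limit $h$ an \emph{average} of $\varphi$. It is bounded and Lipschitz. By dominated convergence $Qh=h$, and $\nu'(h)=\nu'(\varphi)$ for every finite measure $\nu'$ with $\nu'Q=\nu'$.

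Let $h_0$ be an average of the constant $1$. Lemma~\ref{lm:stop}(b), with deterministic $\tau$, shows that $h_0(0^U,z')>0$ for some $z'$. By monotonicity, $h_0(w',z')\ge e^{\theta^*\min_Uw'}h_0(0^U,z')$ for every shape $(w',z')$. Since $Qh_0=h_0$ and the chain is irreducible, $h_0>0$ everywhere.

\emph{Step 4: a conserved flux.} Let $h$ be bounded and continuous with $Qh=h$. Put $\chi(\alpha,u):=e^{\theta^*u}h(\alpha)1\{u\le0\}$ and $\phi:=\chi-\cP\chi$. Then
\begin{equation*}
\phi(\alpha,u)=\E_\alpha\big[e^{\theta^*(u+\Sigma_1)}h(X_1)\big(1\{u\le0\}-1\{u+\Sigma_1\le0\}\big)\big]~.
\end{equation*}
This function is admissible by (A2). It is continuous off $\{u=0\}$, because $\Sigma_1$ has no atoms. Integrating over $u$ gives $\cG(\phi)=\nu(Q'h)$.

On the other hand, the sum defining $\cG_\sigma(\phi)$ telescopes, and $\cP^n\chi\to0$ pointwise. So $\cG_\sigma(\phi)=e^{\theta^*\bar w}h(w-\bar w,z)$ for $\sigma\ge\bar w$. Consequently $\nu(Q'h)$ is the same for all limit points.

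\emph{Step 5: uniqueness.} Let $\nu_1,\nu_2$ come from two limit points, and let $\nu_1-\nu_2=\nu^+-\nu^-$ be the Jordan decomposition. Its minimality gives $\nu^\pm Q\ge\nu^\pm$. Integrating $h_0>0$ shows that $\nu^\pm Q=\nu^\pm$.

As $\nu^+$ and $\nu^-$ are mutually singular, there are Lipschitz functions $0\le\varphi_i\le1$, $i\ge1$, with $\nu^-(\varphi_i)\to0$ and $\nu^+(1-\varphi_i)\to0$. Let $h_i$ be an average of $\varphi_ih_0$. Then $0\le h_i\le h_0$, $\nu^-(h_i)\to0$, and $\nu^+(h_0-h_i)\to0$. For $0\le h\le h_0$, the Cauchy--Schwarz inequality gives
\begin{equation*}
|\nu^\pm(Q'h)|^2\le C\nu^\pm(Qh)=C\nu^\pm(h)~.
\end{equation*}
Step~4 gives $\nu^+(Q'h_i)=\nu^-(Q'h_i)$. Letting $i\to\infty$, we find $\nu^+(Q'h_0)=0$. It follows that
\begin{equation*}
\int\E_\alpha[\Sigma_ne^{\theta^*\Sigma_n}h_0(X_n)]\,\nu^+(d\alpha)=\sum_{i=1}^n\nu^+(Q^{i-1}Q'Q^{n-i}h_0)=0~.
\end{equation*}
Using $1-\theta^*\Sigma_n/2\le e^{-\theta^*\Sigma_n/2}$, we conclude that
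\begin{equation*}
\nu^+(h_0)\le\int\E_\alpha[e^{\theta^*\Sigma_n/2}h_0(X_n)]\,\nu^+(d\alpha)\le C\,\E[e^{\theta^*H_{0,n}/2}]\to0~.
\end{equation*}
So $\nu^+=0$, and by symmetry $\nu_1=\nu_2$.

Finally, $\phi_0$ is continuous at $(w',z')$ unless $\P_{z'}(D_0(w')=0)>0$. For each shape this happens at only countably many levels. Thus $\phi_0$ is $\cG$-a.e.\ continuous, and $\cG_\sigma(\phi_0)\to\cG(\phi_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:main}(iii)]
For a bottleneck $U$, let $I_U$ be the event that $U$ is detached at $0$ and $D_0(w_0^U)>\sigma$. By Eq.~(\ref{eq:implicit}), Lemma~\ref{lm:renewal} and dominated convergence, $e^{\theta^*\sigma}\P(I_U)$ converges. The events $I_U$ are disjoint and contained in $\{r>\sigma\}$. We show that the rest of this event has probability $o(e^{-\theta^*\sigma})$.

Choose $\varepsilon>0$ with $\theta'(1-\varepsilon)>\theta^*$ and $\varepsilon<(1-\varepsilon)b^{-2K}$. By decoupling and the tail bound on $M_0$,
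\begin{equation*}
\P(r>\sigma,\;t_0>\varepsilon\sigma)\le Ce^{-\theta^*\sigma}\,\E[e^{\theta^*y_0};t_0>\varepsilon\sigma]=o(e^{-\theta^*\sigma})~.
\end{equation*}
The event $\{M_0+y_0>(1+\varepsilon)\sigma\}$ is also negligible, and so is the exceptional event of Lemma~\ref{lm:persist} at level $(1-\varepsilon)\sigma$.

Outside these three events, $r>\sigma$ implies $M_1\ge r-t_0\ge(1-\varepsilon)\sigma$. So some bottleneck $U$ is detached at $0$ and $s$-isolated at $1$, with $s>\varepsilon\sigma$. For $i\notin U$ we then have
\begin{equation*}
F_0(w_0)_i\le f_{1,i}\le\bar f_1-\varepsilon\sigma\le M_0+y_0-\varepsilon\sigma\le\sigma<r~.
\end{equation*}
Lemma~\ref{lm:screen} gives $D_0(w_0^U)=r$, so $I_U$ occurs. The limit $C^*$ therefore exists, and it is positive by part~(i).
\end{proof}

\section{Applications}\label{sec:app}
We now consider plain replication with $l_n=1$ and $|S_n|=k$, and we assume $\E[t_0]=1/\lambda<\infty$. The service time vectors are i.i.d.\ copies of a positive exchangeable vector $(x_1,\dots,x_k)$, independent of the chain, the arrivals and the replica sets. Let $y:=\min_jx_j$ and $\psi(\theta):=\E[e^{\theta y}]$. Throughout this section we assume the following.
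\begin{itemize}
\item[(B1)] For some $0<\theta_\infty<\infty$, the function $\psi$ is finite on $[0,\theta_\infty)$ and tends to infinity at $\theta_\infty$.
\item[(B2)] $\P(x_1>a_1,\dots,x_k>a_k)\le\P(ky>a_1+\dots+a_k)$ for all $a_1,\dots,a_k\ge0$.
\end{itemize}
By Jensen's inequality, (B2) holds if, given some common factor, the $x_j$ are i.i.d.\ with a log-concave survival function. It holds with equality if they are conditionally i.i.d.\ exponential. The correlation model $x_j=\delta e_0+(1-\delta)e_j$ used in~\cite{PC16}, with i.i.d.\ exponential $e_j$, satisfies both conditions for all $\delta\in[0,1]$.

\subsection{Explicit Exponents by Pooling}
We compare a set $U$ with one server of speed $|U|$. Define the matrix
\begin{equation*}
T_U(\theta)_{z,z'}:=\E_z\big[\psi(k\theta/|U|)^{1\{S_0\subseteq U\}}e^{-\theta t_0};Z_1=z'\big]~.
\end{equation*}
Let $\hat\theta_U$ be the supremum of the $\theta\ge0$ for which $T_U(\theta)$ is finite and has spectral radius at most $1$. Put $\hat\theta:=\min_U\hat\theta_U$.

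\begin{theorem}\label{tm:pool}
Assume (B1), (B2), and $\lambda k\,\E[y]\,\P(S_0\subseteq U)<|U|$ for every $U$. Then (A1) and (A2) hold, and $\theta_U\ge\hat\theta_U$ for every $U$. If a set of $k$ servers attains $\hat\theta$, or if (B2) holds with equality, then $\theta^*=\hat\theta$ and every bottleneck $U$ has $\hat\theta_U=\hat\theta$.
\end{theorem}

The first step of the proof is a distributional version of a bound on the mean computing cost due to Joshi, Soljanin and Wornell~\cite{Joshi17}.

\begin{proof}
Consider a job with replica set $S$ which finds finite values $w_j$, $j\in S$. It adds the total work $W:=\sum_{j\in S}(D_0(w)-w_j)^+$. Given $v\ge0$, choose $d\ge\min_Sw_j$ with $\sum_{j\in S}(d-w_j)^+=v$. Then $W>v$ if and only if $x_j>(d-w_j)^+$ for all $j\in S$. By (B2),
\begin{equation}\label{eq:work}
\P(W>v)\le\P(ky>v)~.
\end{equation}
In the saturated run of $U$, only jobs with $S_n\subseteq U$ add work. Let $G_n$ be the mean of the coordinates of $g^U_{0,n}$ in $U$, minus $A_n$. Successive conditioning gives
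\begin{equation}\label{eq:pool}
\E[e^{\theta L^U_{0,n}}]\le\E[e^{\theta G_n}]\le\pi T_U(\theta)^n\mathbf{1}~,
\end{equation}
so $\theta_U\ge\hat\theta_U$. The logarithm of the spectral radius has right derivative $k\E[y]\P(S_0\subseteq U)/|U|-1/\lambda<0$ at $0$, which gives (A1).

If $|U|=k$, the servers of $U$ stay level. Both inequalities in Eq.~(\ref{eq:pool}) are then equalities, and $\theta_U=\hat\theta_U$. For a replica set $U$ which is in use, (B1) and irreducibility give $\hat\theta_U<\theta_\infty$. This proves (A2), and also $\theta^*=\hat\theta$ in the first case.

If (B2) holds with equality, the second inequality in Eq.~(\ref{eq:pool}) is an equality. Since $G_n$ is at most the largest steady-state workload $M_n$, the expectation $\E[e^{\theta G_n}]$ is bounded in $n$ for $0<\theta<\theta^*$. Hence $\hat\theta_U\ge\theta^*$ for all $U$, and again $\theta^*=\hat\theta$. In both cases a bottleneck satisfies $\hat\theta\le\hat\theta_U\le\theta_U=\hat\theta$.
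\end{proof}

Call a placement \emph{balanced} if $\P(j\in S_0)=k/K$ for every $j$. Counting the replicas sent to $U$ gives $\P(S_0\subseteq U)\le|U|/K$. The load condition of Theorem~\ref{tm:pool} then reduces to
\begin{equation*}
\rho:=\lambda k\,\E[y]/K<1~,
\end{equation*}
which is the stability condition of disjoint groups.

\subsection{Random Placement}
Let the arrivals be Poisson, and let each job independently pick $k\ge2$ servers uniformly at random. For $|U|=i\ge k$, the exponent $\hat\theta_U$ is the positive root of
\begin{equation}\label{eq:root}
\lambda\,\frac{\binom ik}{\binom Kk}\,\big(\psi(k\theta/i)-1\big)=\theta~.
\end{equation}
For $i<k$ it is infinite.

\begin{corollary}
In this model, fix $k\ge2$, $\rho\in(0,1)$, and a service law satisfying (B1) and (B2). For all sufficiently large $K$, we have $\P(r>\sigma)\sim C^*e^{-\theta^*\sigma}$, where $\theta^*$ is the positive root of $\lambda(\psi(\theta)-1)=\binom Kk\theta$.
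\end{corollary}
\begin{proof}
For $i>k$ put $\gamma_i:=(\psi(k\theta_\infty/i)-1)/(\E[y]k\theta_\infty/i)$. These numbers are finite and decrease to $1$. At $\theta=\theta_\infty$, the left side of Eq.~(\ref{eq:root}) is at most $\theta_\infty\rho\,(i/K)^{k-1}\gamma_i$. Choose $i_0>k$ with $\rho\gamma_{i_0}\le1$, and then $K$ so large that $(i_0/K)^{k-1}\gamma_{k+1}\le1$. Then $\hat\theta_U\ge\theta_\infty$ whenever $|U|>k$, whereas $\hat\theta_U<\theta_\infty$ for $|U|=k$. By Theorem~\ref{tm:pool}, all bottlenecks have $k$ servers. So (A3) holds, and Theorem~\ref{tm:main}(iii) applies.
\end{proof}

For identical exponential replicas of rate $\mu$, the root of Eq.~(\ref{eq:root}) is $\mu i/k-\lambda\binom ik/\binom Kk$, which is concave in $i$. The conclusion then holds with $\theta^*=\mu-\lambda/\binom Kk$ whenever $\rho<1$ and this value is smaller than $\mu K/k-\lambda$.

An explicit prefactor is available if one gives up the exact exponent.

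\begin{theorem}
Assume (B1), (B2), renewal arrivals, i.i.d.\ balanced replica sets independent of the arrivals, and $\rho<1$. Let $\theta>0$ solve $(1-\frac kK+\frac kK\psi(\theta))\,\E[e^{-\theta t_0}]=1$. Then $\P(r\ge\sigma)\le e\,\psi(\theta)e^{-\theta\sigma}$ for all $\sigma\ge0$.
\end{theorem}
\begin{proof}
Let $\varphi\ge0$ be nondecreasing and convex. A job fills the lowest servers of $S$ up to a common level. Amongst all ways of distributing the work $W$ over $S$, this minimizes the sum of $\varphi$ over the workloads. Hence
\begin{equation}\label{eq:convex}
k\,\varphi(D_0(w))\le\sum_{j\in S}\varphi(F_0(w)_j)\le\sum_{j\in S}\varphi(w_j+W/k)~.
\end{equation}
Let $v_{n+1}=(v_n+1\{1\in S_n\}y_n-t_n)^+$, and start both systems empty. By Eqs.~(\ref{eq:work}) and~(\ref{eq:convex}) and induction on $n$, we have $\frac1K\sum_j\E[\varphi(w_{n,j})]\le\E[\varphi(v_n)]$ for all such $\varphi$. The same two equations then give $\E[\varphi(r)]\le\E[\varphi(v+y)]$, where $v$ has the steady-state law of $v_n$ and is independent of $y$.

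Kingman's inequality $\P(v>a)\le e^{-\theta a}$ from~\cite{Kingman64} gives $\P(v+y>a)\le\psi(\theta)e^{-\theta a}$. Now take $\varphi(a)=(1+\theta(a-\sigma))^+$ and integrate this tail bound.
\end{proof}

\subsection{Overlapping Sets vs.\ Disjoint Groups}
Let the arrivals be modulated by an aperiodic chain, and let $\xi(\theta)$ be the spectral radius of its matrix $(\E_z[e^{-\theta t_0};Z_1=z'])_{z,z'}$. Let the replica sets follow a fixed periodic schedule, with an independent uniform phase which we add to the state of the chain. We do not require $k$ to divide $K$.

\begin{corollary}
Assume (B1), (B2) and $\rho<1$. If the schedule is balanced and each of its replica sets meets a different one, then $\theta^*>\tg$.
\end{corollary}
\begin{proof}
Put $p_U:=\P(S_0\subseteq U)$. Sets with $p_U=0$ have $\hat\theta_U=\infty$. For the others, the logarithm of the spectral radius of $T_U(\theta)$ is
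\begin{equation*}
p_U\ln\psi(k\theta/|U|)+\ln\xi(\theta)~.
\end{equation*}
We have $0<\tg<\theta_\infty$ and $\ln\xi(\tg)=-\frac kK\ln\psi(\tg)$. If $|U|=k$, the overlap gives $p_U<k/K$. If $|U|>k$, then $p_U\le|U|/K$, and strict convexity of $\ln\psi$ gives $\ln\psi(k\tg/|U|)<\frac k{|U|}\ln\psi(\tg)$. In both cases the displayed expression is negative at $\tg$. By continuity $\hat\theta_U>\tg$, and Theorem~\ref{tm:pool} applies.
\end{proof}

Consider the numerical setting of~\cite{PC16}: $K=4$, $k=2$, Poisson arrivals of rate $3$, and independent exponential replicas of rate $1$. Disjoint groups give $\tg=\sqrt7-2\approx0.65$. For the ring schedule $\{1,2\},\{2,3\},\{3,4\},\{4,1\}$, the spectral radii at $\theta=1$ for two, three and four adjacent servers are $\frac34\cdot2^{1/4}<1$, $\frac34(\frac32)^{1/2}<1$ and $1$. So the whole system is the only bottleneck, and $\P(r>\sigma)\sim C^*e^{-\sigma}$. Two replicas on a ring thus attain the decay rate of full replication.

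\section{Conclusions}\label{sec:con}
For stable, light-tailed FIFO systems with purging and state-blind placement, the decay rate of the response time is set by the bottleneck sets of servers. When no two of them are nested, the tail is exponential up to constant factors, and under condition (A4) it is asymptotically exactly exponential. The proofs rest on a screening property of purging, which allows a congested set to be cut out of the system.

Two questions remain open. One is to obtain numerically useful constants at the exact rate $\theta^*$. The other is to determine the prefactor when bottlenecks are nested; Section~\ref{sec:nested} shows that it can grow linearly in $\sigma$.

\end{document}
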